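# Integrating Factors and Rule-Independent Nash Equilibrium Learning: Exact Criteria for Three Classes of Payoff Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterclockwise dissipative (CCW) payoff mechanism leads a large population to the Nash equilibria under every positively correlated, Nash stationary learning rule. We call a mechanism with this convergence property *universal*, and we ask which mechanisms are universal when there are at least four strategies. We derive a frequency-domain necessary condition for smooth mechanisms with exponentially stable steady states, and then obtain exact criteria in three settings. An analytic game that is regular (nondegenerate wherever all payoffs tie) is universal if and only if it satisfies one pointwise identity. Equivalently, multiplying its payoffs by a positive function of the state makes it a potential game. With exponentially smoothed payoffs, such a game is universal if and only if, in addition, that potential is quasiconvex. Both classes contain universal mechanisms that are not CCW. In contrast, a smooth game with a regular interior equilibrium and additive stable linear memory is universal if and only if the mechanism is CCW, provided that the game is potential or affine, or that the memory acts in every direction.

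## I. Introduction

In a population game, many agents repeatedly revise their strategies in response to payoffs [2]. A *learning rule* determines how the agents switch, and a *payoff mechanism* determines how payoffs respond to the distribution of strategies. The mechanism may be a memoryless game, or it may have dynamics that describe averaging, anticipation or tolls.

A modeler or designer often knows the mechanism far better than the rule. Convergence guarantees are therefore most useful when they assume little about the rule. The standard assumptions are that the population moves at an acute angle to the payoff vector, and that it rests exactly at best responses. Rules with these two properties are called *well-behaved* [4].

### A. Background On Rule-Independent Guarantees

Sandholm [3] showed that every well-behaved rule approaches the Nash equilibria of a potential game. For contractive games and their dynamic analogues, the known guarantees need more structure, such as integrability or $\delta$-passivity of the rule [5]–[7].

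Martins, Certório and Hankins [1] extended Sandholm's theorem to dynamic mechanisms using Angeli's counterclockwise dissipativity [8]. They proved that the memoryless CCW mechanisms are the potential games, and that every well-behaved rule converges under a CCW mechanism. Later work treats first-order payoff modifications for $\delta$-passive rules [9] and builds rule-independent Lyapunov functions from CCW storage functions [10].

**What remains open:** These conditions are sufficient. If a given mechanism is not CCW, they do not say whether some well-behaved rule fails under it, or whether a different argument would give the same guarantee.

### B. Main Objective

We fix one mechanism and ask whether it is *universal*, meaning that every well-behaved rule leads to its Nash equilibria. We seek necessary and sufficient conditions stated in terms of that mechanism alone.

### C. Contributions And Limitations

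The following results assume at least four strategies.

- **C1** Theorem 1 gives a frequency-domain condition that every universal $C^2$ mechanism with exponentially stable steady states satisfies. In particular, no such mechanism is universal if its stationary game is affine, strictly contractive and not potential.
- **C2** Theorem 2 characterizes the universal games among regular analytic games. They are the games that become potential, hence CCW, after multiplication by a positive *integrating factor*. A pointwise identity in the payoffs and their first derivatives decides the question.
- **C3** Theorem 3 treats a $C^2$ game with a regular interior equilibrium and additive stable linear memory. If the game is potential or affine, or if the memory acts in every direction, universality is equivalent to CCW.
- **C4** Theorem 4 shows that exponential smoothing of a regular analytic game is universal exactly when the game has an integrating factor with a quasiconvex potential. This gives a rule-independent guarantee for dynamic mechanisms that need not be CCW.

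The results have the following limitations.

- **L1** Theorem 2 needs analyticity, regularity and at least four strategies. Example 3 shows that none of these can simply be removed.
- **L2** The rules that witness failure belong to the hybrid class of [1], but they are tailored to the mechanism. A particular rule, such as Smith's, may converge under a mechanism that is not universal.
- **L3** For general nonlinear memory we obtain only necessary conditions. Mechanisms without exponentially stable steady states, such as those containing integrators, are not covered.

### D. Outline of the Paper

The model is set up in §II. In §III we construct payoff-improving cycles and realize them with hybrid rules. The main results are proved in §IV, examples follow in §V, and §VI concludes.

**Notation.** We write $v'$ for the transpose, $v^*$ for the conjugate transpose, $\jmath$ for the imaginary unit and $J\mathcal F$ for the Jacobian of $\mathcal F$.

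## II. Framework and Problem Formulation

There are $n$ strategies. The population state $x$ lies in the simplex $\mathbb X=\{x\in\mathbb R^n_{\ge0}:\sum_i x_i=1\}$, whose relative interior is $\mathbb X^\circ$ and whose tangent space is $\mathbb{TX}=\{u:\sum_i u_i=0\}$. Neighborhoods of population states, and derivatives in $x$, are taken in the affine hull of $\mathbb X$.

### A. Learning Rules And Evolutionary Dynamics

A rule is a Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. Under the payoff vector $p$, it induces
$$
\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p)=\sum_{j}\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big). \tag{EDM}
$$
Let $\wp(x,p)=p'\mathcal V(x,p)$ and $\mathfrak B(p)=\arg\max_{z\in\mathbb X}p'z$. The rule is *positively correlated* (PC) if $\wp>0$ whenever $\mathcal V\ne0$. It is *well-behaved* if, in addition, $\mathcal V(x,p)=0$ exactly when $x\in\mathfrak B(p)$.

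The *hybrid* rules of [1] are conic combinations of an imitative rule, a pairwise comparison rule, an excess payoff rule and an arbitrary PC rule, with positive total weight on the middle two. They are well-behaved [1, Proposition 1]. In particular, with $\mathcal T^{\rm Smith}_{ij}=[p_j-p_i]_+$, the rule $\delta\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ is hybrid whenever $\delta>0$ and $\tilde{\mathcal T}$ is PC.

### B. Payoff Mechanisms And Universality

We consider mechanisms of the form
$$
\dot q=g(q,x),\qquad p=h(q,x),\qquad q\in\mathbb R^m. \tag{PDM}
$$
The case $m=0$ is a *game*.

**Assumption 1.** The maps $g$ and $h$ are $C^2$ for all $q$ and all $x$ in a neighborhood of $\mathbb X$. On this neighborhood there is a $C^2$ map $\bar q$ such that $g(\bar q(x),x)=0$ and $\partial_qg(\bar q(x),x)$ is Hurwitz.

The *stationary game* is $\mathcal F(x)=h(\bar q(x),x)$, and its set of Nash equilibria is $\mathbb{NE}=\{x\in\mathbb X:x\in\mathfrak B(\mathcal F(x))\}$. The linearization at a state $y$ has transfer function
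$$
H_y(s)=\partial_xh+\partial_qh\,(sI-\partial_qg)^{-1}\partial_xg ,
$$
with derivatives evaluated at $(\bar q(y),y)$. Note that $H_y(0)=J\mathcal F(y)$.

**Definition 1 [Universal].** A mechanism is *universal* if, for every well-behaved rule and every initial state $(x(0),q(0))$, the solution of (EDM)–(PDM) exists for all $t\ge0$ and $\operatorname{dist}(x(t),\mathbb{NE})\to0$.

A mechanism is *CCW* if, for each $q(0)$, the integrals $\int_0^T\dot p'x\,dt$ are bounded below, uniformly over $T>0$ and over Lipschitz inputs with values in $\mathbb X$. When payoffs are uniformly bounded, integration by parts turns this into
$$
\sup_{T,\,x(\cdot)}\int_0^Tp'\dot x\,dt<\infty. \tag{1}
$$
We use [1, Theorem 2] in the following form. A CCW mechanism is universal if the closed loop is well posed, payoffs are Lipschitz in time and bounded uniformly over inputs, and $p-\mathcal F(x)\to0$ whenever $\dot x\to0$.

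**Definition 2 [NI on a subspace].** A transfer function $H$ is *negative imaginary (NI) on* a subspace $S\subseteq\mathbb{TX}$ if $\operatorname{Im}\big(v^*H(\jmath\nu)v\big)\le0$ for all $\nu>0$ and all $v\in S+\jmath S$.

This is the condition of [11], restricted to $S$. Two elementary facts explain its role. First, if $\xi=\operatorname{Re}(ve^{\jmath\nu t})$ and $\zeta$ is the periodic response of a stable $H$ to $\xi$, then
$$
\text{the mean of }\zeta'\dot\xi\text{ equals }\tfrac\nu2\operatorname{Im}\big(v^*H(\jmath\nu)v\big). \tag{2}
$$
Second, a constant real matrix $M$ is NI on $S$ exactly when it is symmetric as a bilinear form on $S$. Indeed, $\operatorname{Im}(v^*Mv)=u'Mw-w'Mu$ for $v=u+\jmath w$, and this changes sign with $w$.

### C. Regular Games And Integrating Factors

The *payoff form* of $\mathcal F$ is the differential 1-form $\omega_x(u)=\mathcal F(x)'u$, $u\in\mathbb{TX}$. It vanishes at $x$ exactly when all payoffs are equal there. Its zeros in $\mathbb X^\circ$ are thus the interior Nash equilibria. Where $\omega_y\neq0$, we write $S_y=\ker\omega_y$, a subspace of dimension $n-2$.

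A zero $x$ of $\omega$ is *regular* if the bilinear form $u'J\mathcal F(x)w$ is nondegenerate on $\mathbb{TX}$. A game is *regular* if every zero of $\omega$ in $\mathbb X$ is regular. By Sard's theorem, $\mathcal F+b$ is regular for almost every $b\in\mathbb R^n$. A game is *analytic* if it is real analytic on a neighborhood of $\mathbb X$.

**Definition 3 [Integrating factor].** An *integrating factor* of $\mathcal F$ is a $C^\infty$ function $\lambda>0$ on $\mathbb X$ such that $\lambda\omega=df$ for some $f$. We call $f$ the associated *potential*.

Potential games are those for which $\lambda\equiv1$ works. A game with an integrating factor satisfies the Frobenius identity
$$
\omega\wedge d\omega=0\quad\text{on }\mathbb X. \tag{I}
$$
If $P_i=\mathcal F_i-\mathcal F_n$ is viewed as a function of $x_1,\dots,x_{n-1}$, then (I) says that, for all $i<k<l<n$,
$$
P_i(\partial_kP_l-\partial_lP_k)+P_k(\partial_lP_i-\partial_iP_l)+P_l(\partial_iP_k-\partial_kP_i)=0 .
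$$
At a point $y$ with $\omega_y\ne0$, the identity is equivalent to the vanishing of $d\omega_y$ on $S_y\times S_y$, that is, to the symmetry of $J\mathcal F(y)$ on $S_y$.

## III. Improvement Cycles And Hybrid Rules

Assumption 1 is in force from here on.

**Definition 4 [Improvement cycle].** An *improvement cycle* is a periodic solution $(x,q,p)$ of (PDM) such that:

1. $x$ is Lipschitz and takes values in $\mathbb X^\circ\setminus\mathbb{NE}$;
2. the linearization of $\dot q=g(q,x(t))$ about $q(t)$ is exponentially stable;
3. $p'\dot x\ge c$ almost everywhere, for some $c>0$.

We use two standard consequences of the second condition. A continuous input of the same period that is uniformly close to $x$ has an exponentially stable periodic response uniformly close to $q$. Also, a solution that starts near $q(0)$ and is driven by any input uniformly close to $x$ stays uniformly close to $q$.

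### A. Realizing A Cycle With A Hybrid Rule

**Lemma 1.** *Let $n\ge4$, and let $U$ be a neighborhood of the population states visited by an improvement cycle. There are a hybrid rule and a nonempty open set of initial states from which $x(t)$ remains in $U$ and stays a positive distance from $\mathbb{NE}$.*

**Proof of Lemma 1.** First mollify $x$. Since $p$ is uniformly continuous and $\dot x$ is bounded, a fine mollification still gives an improvement cycle. Embedded closed curves are $C^1$-dense in dimension $n-1\ge3$. After a further small perturbation we therefore have an improvement cycle $(x^\circ,q^\circ,p^\circ)$ in $U$ for which $x^\circ$ is a smooth embedding of a circle. This is the only use of $n\ge4$.

On a thin tube around this circle, with closure in $U\cap\mathbb X^\circ\setminus\mathbb{NE}$, let $x^\circ(\theta(x))$ be the point of the circle nearest to $x$. Define the smooth vector field
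$$
w(x)=\dot x^\circ(\theta(x))+x^\circ(\theta(x))-x .
$$
Along $\dot x=w(x)$, the distance $r$ to the circle satisfies $\dot r=-r$, and $\dot\theta=1+O(r)$. Hence solutions starting near $x^\circ(0)$ stay uniformly close to $x^\circ(t)$. It follows that $(x^\circ,q^\circ)$ is a Lyapunov stable solution of
$$
\dot x=w(x),\qquad \dot q=g(q,x). \tag{3}
$$

Choose a smooth cutoff $\chi(x,p)\ge0$ that equals $1$ near the curve $(x^\circ,p^\circ)$. Take its support to be a compact subset of the open set where $x$ is in the tube and $p'w(x)>0$. Put $u=w-\delta\mathcal V^{\rm Smith}$, with $\delta>0$ so small that $p'u>0$ on this support. For $M$ large,
$$
\tilde{\mathcal T}_{ij}(x,p)=\chi(x,p)\,\big(u_j(x,p)+Mx_j\big)
$$
is nonnegative and Lipschitz. Since $\sum_ju_j=0$, substitution into (EDM) gives the vector field $\chi u$. Thus $\tilde{\mathcal T}$ is PC, and $\delta\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ is hybrid.

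Where $\chi=1$, the vector field of this hybrid rule is $w(x)$. Solutions of (3) that start close enough to $(x^\circ(0),q^\circ(0))$ never leave that region. They are therefore the closed-loop solutions, and they remain in the tube. $\square$

### B. From Average Gain To Pointwise Gain

A failure of NI yields, through (2), an oscillation along which $p'\dot x$ is positive on average. A rule needs it to be positive at every instant. The next lemma uses one extra direction to carry the surplus from one part of the period to another.

**Lemma 2.** *Let $y\in\mathbb X^\circ$ with $\omega_y\ne0$. If $H_y$ is not NI on $S_y$, then every neighborhood of $y$ contains the population states of an improvement cycle passing through $y$.*

**Proof of Lemma 2.** By (2), there is a sinusoid $\xi$ with values in $S_y$ whose periodic response $\zeta$ under $H_y$ makes the mean $\mu$ of $\zeta'\dot\xi$ positive. Subtracting a constant from $\xi$ does not change $\mu$, so we may assume $\xi(0)=0$. Choose $e\in\mathbb{TX}$ with $\omega_y(e)=1$, and set
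$$
\eta(t)=\int_0^t\big(\mu-\zeta'\dot\xi\big)\,ds,\qquad x(t)=y+\varepsilon\xi(t)+\varepsilon^2\eta(t)e .
$$
Both functions are periodic, and $x(0)=y$.

Because $\partial_qg$ is Hurwitz, the implicit function theorem on periodic functions gives, for small $\varepsilon$, an exponentially stable periodic response with $p=\mathcal F(y)+\varepsilon\zeta+O(\varepsilon^2)$ uniformly in $t$. Since $\mathcal F(y)'\dot\xi=0$,
$$
p'\dot x=\varepsilon^2\big(\zeta'\dot\xi+\dot\eta\big)+O(\varepsilon^3)=\varepsilon^2\mu+O(\varepsilon^3). \tag{4}
$$
This is positive for small $\varepsilon$. There are no Nash equilibria near $y$, so we have an improvement cycle. $\square$

For games, Lemma 2 is classical. It is the link between small cycles and the Frobenius identity that underlies Carathéodory's thermodynamics [16] and Ville's axiom in consumer theory [17]. We also need the corresponding accessibility statement, which we derive for completeness.

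**Lemma 3.** *Let the payoff form $\alpha$ of a $C^2$ game satisfy $\alpha\wedge d\alpha\ne0$ at every point of an open ball $U\subset\mathbb X^\circ$. Then from any point of $U$ to any other there is a Lipschitz path $\gamma:[0,1]\to U$ with $\operatorname{ess\,inf}\alpha(\dot\gamma)>0$.*

**Proof of Lemma 3.** Write $y\to z$ if such a path leads from $y$ to $z$. This relation is transitive. It is also open in $U\times U$, because a path can be perturbed by a small affine function of time. Lemma 2 gives $y\to y$ for every $y\in U$. Hence "$y\to z$ and $z\to y$" is an equivalence relation with open classes. As $U$ is connected, there is only one class. $\square$

## IV. Universality And Main Results

### A. A Necessary Condition For Dynamic Mechanisms

**Theorem 1.** *Let $n\ge4$. A universal mechanism satisfying Assumption 1 has the following properties.*

*(a) $H_y$ is NI on $S_y$ for every $y\in\mathbb X^\circ$ with $\omega_y\ne0$.*

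*(b) The stationary game satisfies (I).*

*(c) $H_{z}$ is NI on all of $\mathbb{TX}$ at every regular interior equilibrium $z$.*

**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 2.

Letting $\nu\to0$ in (a) shows that $J\mathcal F(y)$ is symmetric on $S_y$. So (I) holds at interior points where $\omega\neq0$. It is trivial where $\omega=0$, and it extends to the boundary by continuity. This proves (b).

For (c), fix $v\in\mathbb{TX}+\jmath\mathbb{TX}$. Since $\dim\mathbb{TX}\ge3$, some nonzero linear functional $\ell$ on $\mathbb{TX}$ annihilates both $\operatorname{Re}v$ and $\operatorname{Im}v$. By regularity, $y\mapsto\omega_y$ is a local diffeomorphism at $z$. Hence there are points $y_\varepsilon\to z$ with $\omega_{y_\varepsilon}=\varepsilon\ell$. By (a), $\operatorname{Im}(v^*H_{y_\varepsilon}(\jmath\nu)v)\le0$. Now let $\varepsilon\to0$. $\square$

**Corollary 1.** *Let $\mathcal F(x)=Ax+b$, where the bilinear form $u'Aw$ on $\mathbb{TX}$ has rank at least $3$ and is not symmetric. No mechanism satisfying Assumption 1 with stationary game $\mathcal F$ is universal.*

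**Proof of Corollary 1.** Here $d\omega$ is a nonzero constant 2-form. The functionals $\ell$ with $\ell\wedge d\omega=0$ therefore form a space of dimension at most $2$. The functionals $\omega_x$, $x\in\mathbb X$, span a space of dimension at least $3$. So (I) fails. $\square$

For $n\ge4$, the rank condition holds for every strictly contractive affine game, that is, whenever $u'Au<0$ for all nonzero $u\in\mathbb{TX}$.

### B. Universal Games And Integrating Factors

**Theorem 2.** *Let $n\ge4$ and let $\mathcal F$ be a regular analytic game. The following are equivalent.*

*(i) $\mathcal F$ is universal.*

*(ii) $\mathcal F$ satisfies (I).*

*(iii) $\mathcal F$ has an integrating factor on $\mathbb X$.*

*If they fail, then for every nonempty open $U\subset\mathbb X$, some hybrid rule keeps the solutions from a nonempty open set of initial states inside $U$ and away from $\mathbb{NE}$.*

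The main step is from (ii) to (iii). The Frobenius theorem supplies integrating factors only locally, and only away from zeros of $\omega$. We use the following two results to obtain a factor on the whole simplex.

**Fact A (Frobenius; Malgrange [19]).** *Let $\omega$ be a real analytic 1-form near $z\in\mathbb R^d$ with $\omega\wedge d\omega=0$. Suppose that $\omega_z\ne0$, or that $d\ge3$ and $z$ is a zero at which the coefficients of $\omega$ have an invertible Jacobian. Then $\lambda\omega=df$ near $z$ for some real analytic $f$ and $\lambda>0$.*

Malgrange's theorem gives a nonvanishing holomorphic factor when the complex zero set has codimension at least $3$. That condition holds here because the zero is isolated in $\mathbb C^d$. The equation $d(\lambda\omega)=0$ is linear in $\lambda$ with real coefficients, so normalizing $\lambda(z)=1$ and taking real parts gives the real statement.

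**Fact B (Haefliger [20]; see also [21]).** *Let a nowhere vanishing smooth 1-form define a foliation of a simply connected manifold. Suppose that the foliation is given by local real-valued submersions that, on overlaps, are locally analytic functions of one another. Then an arc along which the form is positive meets each leaf at most once.*

Indeed, an arc meeting a leaf twice can be closed into a transverse loop. Haefliger's theorem then produces a holonomy germ that is the identity on exactly one side, which is impossible for an analytic germ.

**Proof of Theorem 2.** Theorem 1 gives (i)$\Rightarrow$(ii). If (iii) holds, then $\frac{d}{dt}f(x)=\lambda(x)\wp(x,\mathcal F(x))$ under every well-behaved rule. The right side is nonnegative and vanishes exactly on $\mathbb{NE}$, so LaSalle's principle gives (i).

If (I) fails, then by analyticity it fails on a dense open subset of $\mathbb X$. Lemmas 1 and 2, applied at a point of $U\cap\mathbb X^\circ$ in this subset, give the last assertion.

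It remains to prove (ii)$\Rightarrow$(iii). By regularity, the zeros of $\omega$ in $\mathbb X$ are isolated in the affine hull, so they form a finite set $Z$. Choose an open convex neighborhood $\Omega$ of $\mathbb X$ on which $\omega$ is analytic and has no other zeros. By analyticity, $\omega\wedge d\omega=0$ throughout $\Omega$.

*Step 1: Removing the zeros.* We add one variable, in an explicit version of Haefliger's graph construction. By Fact A, the points $z\in Z$ lie in disjoint open balls $U_z\subset\Omega$ on which $\lambda_z\omega=df_z$, with $f_z$ and $\lambda_z>0$ analytic. Choose smooth functions $\rho_z\ge0$, compactly supported in $U_z$, with $\rho_z(z)=1$. On $\Omega\times\mathbb R$, with last coordinate $r$, define
$$
\tilde\omega=\omega+\sum_{z\in Z}\lambda_z^{-1}\,d(r\rho_z).
$$
Its restriction to $\Omega\times\{0\}$ is $\omega$.

The form $\tilde\omega$ vanishes nowhere. Where some $\rho_z>0$, its $dr$ component is nonzero. At the remaining points each $\rho_z$ attains its minimum, so $d\rho_z=0$ and $\tilde\omega=\omega\ne0$.

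On $U_z\times\mathbb R$ we have $\lambda_z\tilde\omega=d(f_z+r\rho_z)$. Off the supports of the $\rho_z$, Fact A provides local analytic first integrals of $\omega$, which we regard as independent of $r$. Together these submersions define a foliation tangent to $\ker\tilde\omega$. Distinct charts overlap only off the supports. There, both submersions are analytic and have the same local level sets, so each is locally an analytic function of the other. Since $\Omega\times\mathbb R$ is convex, Fact B applies.

In particular, a leaf contains at most one plaque of any foliation box, because one transverse arc meets all the plaques of the box. Every leaf is therefore closed in $\Omega\times\mathbb R$.

*Step 2: A nonnegative factor that is positive at a given point.* Let $K=\mathbb X\times\{0\}$. Fix $y\in K$ and let $L$ be its leaf. Take a smooth arc $\sigma:(-1,1)\to\Omega\times\mathbb R$ with $\sigma(0)=y$ and $\tilde\omega(\dot\sigma)>0$. The union $W$ of the leaves meeting $\sigma$ is open and connected.

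By Fact B, each $w\in W$ lies on the leaf of $\sigma(\varphi(w))$ for a unique $\varphi(w)\in(-1,1)$. Locally, $\varphi$ is a first integral composed with a holonomy diffeomorphism, so it is a smooth submersion. Thus $d\varphi=\mu\tilde\omega$ for a smooth nonvanishing $\mu$ on $W$. The function $\mu$ is positive along $\sigma$, hence on all of $W$. Also, $\varphi^{-1}(0)=L$.

The set $L\cap K$ is compact because $L$ is closed. Choose an open set $N\supset L\cap K$ with compact closure in $W$. Then $\varphi(\partial N\cap K)$ is compact and does not contain $0$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes near this compact set, and define
$$
\mu_y=\chi(\varphi)\,\mu\ \text{ on }N,\qquad \mu_y=0\ \text{ off }N .
$$
Near each point of $\partial N\cap K$, the function $\mu_y$ is identically zero. So $\mu_y$ is smooth on a neighborhood of $K$. The form $\mu_y\tilde\omega$ is closed there, since locally it is either $\chi(\varphi)\,d\varphi$ or $0$. Finally, $\mu_y\ge0$ and $\mu_y(y)>0$.

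*Step 3: Summing the factors.* Finitely many of the sets $\{\mu_y>0\}$ cover $K$. Let $\lambda$ be the sum of the corresponding $\mu_y$, restricted to $r=0$. On a convex neighborhood of $\mathbb X$, the function $\lambda$ is smooth and positive and $\lambda\omega$ is closed. The Poincaré lemma gives $\lambda\omega=df$. $\square$

**Remark 1 [Excess payoff rules suffice].** Suppose that (I) fails in Theorem 2 and that $J\mathcal F$ is nondegenerate on $\mathbb{TX}$ at some state. Then a canonical excess payoff rule [4] already has a non-Nash periodic orbit.

To see this, use analyticity to pick an interior point where (I) fails and $J\mathcal F$ is nondegenerate. Take a small smooth embedded improvement cycle $x^\circ$ near it. The excess payoff $\hat p=p-(p'x)\mathbf 1$ then also traces an embedded circle, with nearest-point phase $\theta(\hat p)$. Set $\mathcal T_{ij}=\phi_j(\hat p)$, where
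$$
\phi=(1-\chi)[\hat p]_++\chi\,\big(\dot x^\circ(\theta)+Mx^\circ(\theta)\big).
$$
Here $M$ is large, and $\chi(\hat p)\in[0,1]$ equals $1$ on that circle and is supported close to it. On the circle, $\hat p'\phi=p'\dot x^\circ>0$, so $\hat p'\phi>0$ whenever $\hat p$ has a positive entry. On the cycle, $\mathcal V=\dot x^\circ$.

### C. Linear Memory And Necessity Of CCW

We next consider a game with additive linear memory:
$$
\dot q=Aq+Bx,\qquad p=\mathcal F(x)+Cq+Dx. \tag{5}
$$
Here $A$ is Hurwitz and $G(s)=C(sI-A)^{-1}B+D$. Absorbing a linear term into $\mathcal F$, we assume $G(0)=0$. Then $\mathcal F$ is the stationary game and $H_y=J\mathcal F(y)+G$. We say that the memory *acts in every direction* if, for each nonzero $u\in\mathbb{TX}$, the function $u'G(s)u$ is not identically zero.

**Theorem 3.** *Let $n\ge4$, and let $\mathcal F$ be $C^2$ with at least one regular interior equilibrium. Suppose that $\mathcal F$ is potential, or $\mathcal F$ is affine, or the memory acts in every direction. The following are equivalent for (5).*

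*(i) The mechanism is universal.*

*(ii) $\mathcal F$ is a potential game and $G$ is NI on $\mathbb{TX}$.*

*(iii) The mechanism is CCW.*

**Proof of Theorem 3.** Since $A$ is Hurwitz, [1, Theorem 2] applies and gives (iii)$\Rightarrow$(i).

Assume (ii). The variable $\tilde q=q+A^{-1}Bx$ satisfies $\dot{\tilde q}=A\tilde q+A^{-1}B\dot x$, and $Cq+Dx=C\tilde q$. So $p$ is the sum of $\mathcal F(x)$, the transient $Ce^{At}\tilde q(0)$, and the response of $G(s)/s$ to $\dot x$. The contribution of the first term to the integral in (1) is bounded because $\mathcal F$ is potential. That of the second is bounded after integration by parts. By Parseval's identity, the third contributes
$$
\frac1\pi\int_0^\infty\frac{\operatorname{Im}\big(\hat w(\nu)^*G(\jmath\nu)\hat w(\nu)\big)}{\nu}\,d\nu\le0,
$$
where $\hat w$ is the Fourier transform of $\dot x\,\mathbf 1_{[0,T]}$. This proves (iii).

Now assume (i), and let $z$ be a regular interior equilibrium. By Theorem 1(c), $J\mathcal F(z)+G$ is NI on $\mathbb{TX}$. Letting $\nu\to0$ shows that $J\mathcal F(z)$ is symmetric on $\mathbb{TX}$. Hence $G$ is NI on $\mathbb{TX}$, and letting $\nu\to\infty$ shows that $D$ is symmetric there. This proves (ii) when $\mathcal F$ is potential or affine.

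In the remaining case, suppose that $\mathcal F$ is not potential. We construct an improvement cycle, in contradiction with Lemma 1.

*Step 1: An improving path that almost closes.* The set of interior points where $d\omega\neq0$ is open and nonempty, and $\omega$ cannot vanish identically on it. Choose $y$ in this set with $\omega_y\ne0$. Write $\beta=d\omega_y$, and fix $e\in\mathbb{TX}$ with $\omega_y(e)=1$.

By Theorem 1(b), $\beta$ vanishes on $S_y\times S_y$. Since $\dim S_y\ge2$, some nonzero $u\in S_y$ satisfies $\beta(u,e)=0$. Hence $\beta(u,\cdot)=0$.

Choose $\nu>0$ with $u'G(\jmath\nu)u\ne0$. Choose a phase $\theta$ such that the periodic response $c$ of $G$ to $\xi=u\cos(\nu t+\theta)$ satisfies $u'c(0)\ne0$. Regard $c(0)$ as a linear functional on $\mathbb{TX}$. Inserting $u$ into $c(0)\wedge\beta$ gives $(u'c(0))\beta$, so
$$
c(0)\wedge\beta\ne0. \tag{6}
$$

Let $\tau=2\pi/\nu$, $\zeta=J\mathcal F(y)\xi+c$ and $\eta(t)=\int_0^t(1-\zeta'\dot\xi)\,ds$. Put $x=y+\varepsilon\xi+\varepsilon^2\eta e$ on $[0,\tau)$ and extend it periodically. This input may jump by $O(\varepsilon^2)$ at multiples of $\tau$. Its periodic response under (5) satisfies $Cq+Dx=\varepsilon c+O(\varepsilon^2)$. As in (4),
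$$
p'\dot x=\varepsilon^2+O(\varepsilon^3)\quad\text{on }(0,\tau). \tag{7}
$$

*Step 2: Closing the path with the memory frozen.* Let $\alpha$ be the payoff form of the game $w\mapsto\mathcal F(w)+Dw+Cq(0)$. Since $D$ is symmetric on $\mathbb{TX}$, we have $d\alpha=d\omega$. Let $U$ be an open ball of radius $O(\varepsilon^2)$ containing $x(0)$ and $x(\tau^-)$. On $U$,
$$
\alpha=\omega+\varepsilon c(0)+O(\varepsilon^2),\qquad d\omega=\beta+O(\varepsilon).
$$
Using (I), we obtain
$$
\alpha\wedge d\alpha=\varepsilon\,c(0)\wedge\beta+O(\varepsilon^2)\quad\text{on }U .
$$
Fix $\varepsilon$ so small that this is nowhere zero, which (6) permits, and that (7) is at least $\varepsilon^2/2$. We also require $U$ and the range of $x$ to lie in $\mathbb X^\circ\setminus\mathbb{NE}$. Lemma 3 gives a path $\gamma$ in $U$ from $x(\tau^-)$ to $x(0)$ with $\operatorname{ess\,inf}\alpha(\dot\gamma)>0$.

*Step 3: Traversing the closing path quickly.* Follow $x$ on $[0,\tau)$ and then $\gamma((t-\tau)/\delta)$ on $[\tau,\tau+\delta]$. This defines a Lipschitz input of period $\tau+\delta$. By the variation of constants formula, as $\delta\to0$ its periodic response tends uniformly to $q$ on the first interval and to $q(0)$ on the second.

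For small $\delta$, the quantity $p'\dot x$ is then bounded away from zero on the first interval by (7). On the second, $\delta\,p'\dot x=\alpha(\dot\gamma)+o(1)$ is also bounded away from zero. We have constructed an improvement cycle. $\square$

**Remark 2.** Example 6 of [1] adds to a potential game a memory $G(s)=\frac{kas}{s+a}Q$, with $a>0$ and $Q=Q'$, and assumes $kQ\preceq0$. If $n\ge4$ and the game is $C^2$ with a regular interior equilibrium, Theorem 3 shows that this inequality, restricted to $\mathbb{TX}$, is necessary and sufficient for universality.

### D. Smoothed Payoffs And Quasiconvex Potentials

Finally, let the agents respond to an exponentially weighted average of past payoffs, as in [6], [7]:
$$
\dot q=a\big(\mathcal F(x)-q\big),\qquad p=q,\qquad a>0. \tag{8}
$$
Recall that $f$ is *quasiconvex* if its sublevel sets are convex.

**Theorem 4.** *If a $C^2$ game has an integrating factor whose potential is quasiconvex on $\mathbb X$, then (8) is universal for every $a>0$. Conversely, let $n\ge4$ and let the game be regular and analytic. If (8) is universal for some $a>0$, then the game has an integrating factor, and every associated potential is quasiconvex.*

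**Proof of Theorem 4.** *Sufficiency.* Let $\lambda\omega=df$ with $f$ quasiconvex, and fix a well-behaved rule. In the manner of expenditure functions in consumer theory, define, for $c\ge\min_{\mathbb X}f$,
$$
K_c=\{z\in\mathbb X:f(z)\le c\},\qquad \Psi_c(x,q)=\min_{z\in K_c}q'(x-z).
$$
Along a solution, $\Psi_c$ is locally Lipschitz. At any time of differentiability, its derivative equals that of $q'(x-z)$ with a minimizer $z$ held fixed. Hence
$$
\dot\Psi_c=\wp(x,q)+a\,\mathcal F(x)'(x-z)-a\Psi_c .
$$
If $f(x)\ge c\ge f(z)$, quasiconvexity gives $df_x(z-x)\le0$, so $\mathcal F(x)'(x-z)\ge0$. Therefore
$$
\dot\Psi_c\ge\wp(x,q)-a\Psi_c\quad\text{for almost all times at which }f(x)\ge c. \tag{9}
$$
If $\Psi_c>0$, then $x\notin K_c$, so $f(x)>c$. By (9), the open set $\{\Psi_c>0\}$ is forward invariant.

Fix a solution. It is bounded, so its limit set $\Lambda$ is nonempty, compact and invariant. Let $c_0$ be the minimum of $f(x)$ on $\Lambda$. Along complete solutions in $\Lambda$, inequality (9) with $c=c_0$ holds at almost all times. As these solutions are bounded,
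$$
\Psi_{c_0}\big(x(t),q(t)\big)\ge\int_{-\infty}^te^{-a(t-s)}\wp\big(x(s),q(s)\big)\,ds .
$$

Suppose that $\wp>0$ at a point of $\Lambda$. Then $\Psi_{c_0}>0$ there. The compact sets $K_c$ decrease to $K_{c_0}$ as $c\downarrow c_0$, so $\Psi_c>0$ at that point for some $c>c_0$. The original solution therefore enters $\{\Psi_c>0\}$ and remains there. This forces $f\ge c$ on $\Lambda$, contradicting the definition of $c_0$.

Thus $\wp=0$ on $\Lambda$. Along a complete solution in $\Lambda$, the state $x$ is then constant and belongs to $\mathfrak B(q)$. Boundedness and (8) give $q=\mathcal F(x)$, so $x\in\mathbb{NE}$.

*Necessity.* By Theorems 1(b) and 2, the game has an integrating factor. Let $\lambda$ be any such factor, with potential $f$. Here $H_y(s)=\frac a{s+a}J\mathcal F(y)$, and $\operatorname{Im}\frac a{\jmath\nu+a}<0$. Theorem 1(a), applied to real vectors, gives
$$
u'\nabla^2f(y)u=\lambda(y)\,u'J\mathcal F(y)u\ge0\qquad\text{if }y\in\mathbb X^\circ,\ df_y\ne0,\ df_y(u)=0. \tag{10}
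$$
At an interior critical point of $f$, Theorem 1(c) and regularity show in the same way that the Hessian is positive definite. Every such point is therefore a local minimum.

These two properties form a classical criterion for quasiconvexity [22], whose short proof we include. Suppose that on a segment $[y_0,y_1]\subset\mathbb X^\circ$ the maximum $M$ of $f$ exceeds both endpoint values. Let $z$ be the maximizer nearest to $y_1$, and let $u=y_1-y_0$. Then $df_z(u)=0$ and $f(z+tu)<M$ for small $t>0$. So $z$ is not a local minimum, and there is $e$ with $df_z(e)>0$.

The implicit function theorem gives $\psi$ with $\psi(0)=\dot\psi(0)=0$ and $f(z+tu+\psi(t)e)=M$ for small $t$. Differentiating twice and using (10) yields $\ddot\psi\le0$, so $\psi\le0$. Since $f$ increases in the direction $e$ near $z$, we get $f(z+tu)\ge M$, a contradiction. Thus $f$ is quasiconvex on $\mathbb X^\circ$, and by continuity on $\mathbb X$. $\square$

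All the necessity proofs use only the rules of Lemma 1. Theorems 1–4 therefore remain true if "well-behaved" is replaced by "hybrid" in Definition 1.

### E. Comparing With Other Converse Results

Converse passivity and converse negative imaginary theorems [12], [13] test a system against a class of dynamic systems. Such test systems can store energy during one part of an oscillation and release it later. A learning rule has no state beyond $x$ and must satisfy $p'\dot x\ge0$ at every instant. Lemma 2 shows that one coordinate of $x$ can provide the storage. Two further coordinates are needed to test every complex direction, which accounts for the threshold $n=4$.

Two recent converses for games use different quantifiers. Abdelraouf, Gupta and Shamma [14] fix a higher-order replicator dynamic and require local stability in all contractive games. Du [15] asks when, in a generic symmetric two-player game, *some* myopic dynamic stabilizes an equilibrium. We fix the mechanism and require global convergence for *all* well-behaved rules.

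The closest antecedents of Theorem 2 are the integrability theorems of consumer theory [17], [18], which concern nonvanishing fields. In a population game the payoff form vanishes at every interior equilibrium, and no fixed direction need be transverse to its kernel. Steps 1–3 of the proof handle these two features with the tools of [19], [20].

Finally, [9] shows that smoothing a potential game preserves convergence for continuous, well-behaved, $\delta$-passive rules. Theorem 4 identifies what is needed when $\delta$-passivity is not assumed.

## V. Examples

In Examples 1 and 2, $n\ge4$ and $\bar x$ is the barycenter of $\mathbb X$.

**Example 1 [A universal game that is not CCW].** Let $\mathcal F(x)=-(1+x_1)x$. It has the integrating factor $1/(1+x_1)$, with potential $-\frac12\|x\|^2$, so it is universal. It is not a potential game, because $d\omega\not\equiv0$. Its equilibrium $\bar x$ is regular.

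Now add the memory $G(s)=-\frac{\kappa s}{s+1}I$, which is CCW. By Theorem 3, the sum is not universal for any $\kappa>0$. So universal mechanisms, unlike CCW mechanisms, do not form a convex cone.

**Example 2 [Smoothing].** Let $\mathcal F=\nabla f$ with $f(x)=\log(1+2\|x-\bar x\|^2)$. This potential is quasiconvex, so (8) is universal.

The mechanism is not CCW. At an interior point $y$ with $2\|y-\bar x\|^2>1$, the vector $u=y-\bar x$ satisfies $u'J\mathcal F(y)u<0$. By (2), the input $y+\varepsilon u\cos t$ gives $p'\dot x$ a positive long-run mean for small $\varepsilon$, which violates (1).

In contrast, the congestion game $\mathcal F_i(x)=1-x_i$ has a strictly concave potential. Smoothing it destroys universality, however large $a$ is. Explicitly, a small circle of radius $r$ about $\bar x$, traversed at angular frequency $\nu$, is an improvement cycle with
$$
p'\dot x=\frac{a\nu^2r^2}{a^2+\nu^2}.
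$$

**Example 3 [The hypotheses of Theorem 2].** Write $z_i=x_i-1/n$.

*Regularity.* The form $\omega=z_1\,dz_2-z_2\,dz_1$ is analytic and satisfies (I) for every $n\ge3$. Small circles about the origin in the $(z_1,z_2)$-plane are embedded improvement cycles, so the game is not universal. For $n\ge4$, the only hypothesis it violates is regularity.

*Four strategies.* For $n=3$ the preceding game is regular, so (ii) does not imply (i). Nor does (i) imply (iii). Take $\omega=z_2\,dz_1+3z_1\,dz_2$. It has no integrating factor, since $d(\lambda\omega)=2\lambda\,dz_1\wedge dz_2$ at $z=0$.

Yet under any well-behaved rule, $\frac d{dt}(z_1z_2^3)=z_2^2\wp$. Hence $z_2^2\wp=0$ on limit sets. If $\wp>0$ at a point of a limit set, then $z_2\equiv0$ on a time interval, which gives $\wp=z_2\dot z_1+3z_1\dot z_2=0$, a contradiction. So this game is universal. As it is affine, it also shows that Theorem 3 fails for $n=3$.

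*Analyticity.* The Reeb foliation of the 3-sphere is defined by a nowhere vanishing $C^\infty$ form and has a closed transversal [21]. Remove a point off that transversal, identify the remainder with $\mathbb R^3$, and choose a simplex containing the transversal in its interior. This gives a regular $C^\infty$ game with $n=4$ that satisfies (I) and has an improvement cycle.

## VI. Conclusions

For at least four strategies, and under the stated regularity hypotheses, we determined exactly when three classes of payoff mechanisms guarantee Nash equilibrium learning for every well-behaved rule. An analytic game must be potential up to a positive factor. Smoothing additionally requires a quasiconvex potential. For the mechanisms with linear memory in Theorem 3, the CCW condition of [1] is necessary as well as sufficient.

For general smooth mechanisms with exponentially stable steady states, universality forces the stationary game to satisfy the Frobenius identity. A designer whose game violates that identity must restrict the rules, change the stationary game or leave this class of mechanisms. An exact criterion for general nonlinear memory remains open.
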